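# A Logic of Knowing How with Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang gave a strongly complete proof system for goal-directed "knowing how" and left the addition of public announcements to future work. We give a sound and strongly complete system for this extension, in which announcements cannot be eliminated. We do the same for a larger language that also has intermediate constraints, modalities for named actions, and knowing how relativized to a submodel. Satisfiability for the larger language is NP-complete with no named action, coNEXPTIME-complete with one, and EXPSPACE-complete with two or more. Throughout, actions may be non-deterministic and infinitely many unnamed actions are available, as in Wang's canonical model.

## 1 Introduction

### 1.1 Background: knowing how as having a plan

In Wang's logic [1], $Kh(\psi,\varphi)$ says that a single finite sequence of actions leads without fail from every $\psi$-state to $\varphi$-states. The main theorem of [1] is that a small system $\mathbb{SKH}$ is sound and strongly complete for this semantics. Decidability followed in [2]. Li and Wang [3] extended the completeness theorem to a ternary modality that also constrains the intermediate states. Satisfiability for the binary modality was placed in $\Sigma^p_2$ in [4] and recently proved NP-complete in [5].

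These languages describe a fixed body of knowledge. The conclusion of [1] proposes adding public announcements [7], to study how new information changes what an agent knows how to do. It also suspects that announcements cannot be reduced to the static language. The closest later work we know is [6], which uses a different semantics with indistinguishable plans. There, announcements add expressive power, and reduction axioms are given for a restricted class of models. For Wang's semantics we know of no axiomatization or decision procedure with announcements.

### 1.2 Knowing how after an announcement

The formula $[\theta]\varphi$ says that if $\theta$ is true, then $\varphi$ holds once all $\neg\theta$-states are deleted. Deletion can both create and destroy plans, as the following variant of an example in [1] shows.

**Example 1.** Consider the model with transitions
$$s_1{:}\,p\xrightarrow{a}s_2{:}\,o\xrightarrow{b}s_4{:}\,q,\qquad s_1\xrightarrow{a}s_3{:}\,r .$$
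Here $Kh(p,q)$ fails because $ab$ may get stuck at $s_3$. It holds after announcing $\neg r$, and fails again after also announcing $\neg o$. The model without $s_3$ also refutes the candidate law $Kh(p,q)\to[p](Up\land Kh(\top,q))$ of [1], where $U$ is the universal modality.

We prove three results.

- Wang's axioms, together with general laws of announcements, are strongly complete for his language with announcements (Theorem 3).
- A larger language has a strongly complete system with finitely many schemata (Theorem 2). It contains the languages of [1] and [3], announcements, action modalities $\Box_a$ and a relativized knowing-how modality.
- Satisfiability for the larger language is NP-complete, coNEXPTIME-complete or EXPSPACE-complete, according as it names zero, one or at least two actions (Theorem 4). The first case extends the bound of [5] to announcements and intermediate constraints together.

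We consider one agent, linear plans and arbitrary transition systems. We assume that infinitely many actions have no name in the language, just as the canonical models of [1,3] use infinitely many actions. Some such assumption is needed: if $a$ were the only action, $U\Box_a\bot\land Kh(p,q)\to U(p\to q)$ would be valid.

### 1.3 Basic ideas behind the proofs

We first internalize submodels by relativizing the modality, as was done for common knowledge in [8] and for knowing what in [9]. The difficulty is to axiomatize the relativized modality. A single transition system must serve all its submodels, and a plan built for one submodel may produce unwanted abilities in another.

From [1] we take the use of a fresh action for each required ability. From [3] we take two-step plans with marked intermediate states. The new ingredient is a *pointer* in each state. Some pointers force an action to have one particular outcome, so deleting that outcome blocks the action. The others add outcomes outside the intended submodel, so keeping such an outcome blocks the second step. A plan then has only the side effects that the axioms require.

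## 2 The logic

Fix a countably infinite set $\mathbf P$ of proposition letters, a countable set $\Sigma$ of actions, and a set $N\subseteq\Sigma$ of *named* actions such that $\Sigma\setminus N$ is infinite.

**Definition 1.** The language $\mathbf L(N)$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Box_a\varphi\mid Kh^{\varphi}(\varphi,\varphi,\varphi)\mid[\varphi]\varphi\qquad(p\in\mathbf P,\ a\in N).$$
We put $Kh(\psi,\varphi):=Kh^\top(\psi,\top,\varphi)$, $U\varphi:=Kh(\neg\varphi,\bot)$ and $\Diamond_a:=\neg\Box_a\neg$. The fragment $\mathbf L^!$ uses only Boolean connectives, binary $Kh$ and announcements. A formula is *static* if it has no announcements, and *Boolean* if it has no modalities at all.

Read $Kh^\theta(\psi,\chi,\varphi)$ as: were only the $\theta$-states possible, the agent would know how to get from $\psi$ to $\varphi$ through $\chi$. The modality of [3] is the case $\theta=\top$, and $\mathbf L^!$ is the language of [1] with announcements.

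**Definition 2.** A *model* $\mathcal M=(S,(R_a)_{a\in\Sigma},V)$ has a non-empty set $S$, relations $R_a\subseteq S\times S$ and a valuation $V:S\to2^{\mathbf P}$. Given $X,A,C,B\subseteq S$ and $\sigma=a_1\dots a_n\in\Sigma^*$, put
$$Z_0=A\cap X,\qquad Z_k=R_{a_k}[Z_{k-1}]\cap X .$$
The plan $\sigma$ *witnesses* $(X,A,C,B)$ if

- every state in $Z_{k-1}$ has an $a_k$-successor in $X$, for $1\le k\le n$;
- $Z_k\subseteq C$ for $0<k<n$, and $Z_n\subseteq B$.

We write $K^{\mathcal M}_X(A,C,B)$ if there is a witness.

The first condition is the strong executability of [1], taken in the submodel on $X$.

**Definition 3 (Semantics).** Let $\|\varphi\|$ be the set of states of $\mathcal M$ where $\varphi$ holds, and let $\mathcal M|\theta$ be the submodel on $\|\theta\|$. The Boolean clauses are as usual, and
$$\begin{array}{lcl}
\mathcal M,s\vDash\Box_a\varphi&\iff&R_a[s]\subseteq\|\varphi\|,\\
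\mathcal M,s\vDash Kh^\theta(\psi,\chi,\varphi)&\iff&K^{\mathcal M}_{\|\theta\|}(\|\psi\|,\|\chi\|,\|\varphi\|),\\
\mathcal M,s\vDash[\theta]\varphi&\iff&\mathcal M,s\vDash\theta\text{ implies }\mathcal M|\theta,s\vDash\varphi .
\end{array}$$

As in [1], $U\varphi$ holds iff $\|\varphi\|=S$. We write $X^c$ for the complement of $X$, and
$$\mathrm{pre}^X_a(B)=\{s:\emptyset\ne R_a[s]\cap X\subseteq B\}.$$

**Proposition 1.** *In every model, $K=K^{\mathcal M}$ satisfies the following.*

- (emp) *If $A\cap X\subseteq B$, then $K_X(A,\emptyset,B)$.*
- (mon) *If $K_X(A,C,B)$, $A'\cap X\subseteq A$, $C\cap X\subseteq C'$ and $B\cap X\subseteq B'$, then $K_X(A',C',B')$.*
- (comp) *If $K_X(A,C,D)$, $K_X(D,C,B)$ and $D\cap X\subseteq C$, then $K_X(A,C,B)$.*
- (one) *If $K_X(A,C,B)$, then $K_X(A,\emptyset,B)$ or $K_X(A,\emptyset,C)$.*
- (null) *If $K_X(A,C,\emptyset)$, then $A\cap X=\emptyset$.*
- (step) *If $K_X(A,\emptyset,B)$ and $B\cap X\subseteq Y$, then $K_Y(A\cap X,\emptyset,B\cup X^c)$.*
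- (keep) *If $K_X(A,C,B)$ and $(B\cup C)\cap X\subseteq Y\subseteq X$, then $K_Y(A,C,B)$.*
- (act) *$K_X(\mathrm{pre}^X_a(B),\emptyset,B)$ for $a\in N$.*

*Proof.* The empty plan gives (emp), and the plan $a$ gives (act). Shrinking $Z_0$ shrinks every $Z_k$, which gives (mon). For (comp), concatenate the two witnesses; the set at the junction lies in $D\cap X\subseteq C$. For (one), a witness of length at most one also witnesses $(X,A,\emptyset,B)$, and the first action of a longer one witnesses $(X,A,\emptyset,C)$. Along a witness, $Z_0\neq\emptyset$ implies that all $Z_k$ are non-empty, which gives (null).

For (step), the empty plan works if $A\cap X\subseteq B$. Otherwise the given witness is a single action, since intermediate sets would be non-empty. Each state of $A\cap X$ then has a successor in $B\cap X\subseteq Y$, and all its successors lie in $B\cup X^c$.

For (keep), run the witness within $X$ from $A\cap Y$. All the sets $Z_k$ lie in $Y$, so the run within $Y$ is the same. ∎

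We now give two proof systems. All axioms are schemata, and there is no substitution rule. Both systems contain the following base, where $\kappa$ ranges over the $Kh$-formulas of the language concerned.

| Base | |
|---|---|
| TAUT | propositional tautologies |
| DISTU | $U\varphi\land U(\varphi\to\psi)\to U\psi$ |
| TU | $U\varphi\to\varphi$ |
| 4KU, 5KU | $\kappa\to U\kappa$ and $\neg\kappa\to U\neg\kappa$ |
| !ATOM | $[\theta]p\leftrightarrow(\theta\to p)$ for $p\in\mathbf P$ |
| !NEG | $[\theta]\neg\varphi\leftrightarrow(\theta\to\neg[\theta]\varphi)$ |
| !DIST | $[\theta](\varphi\to\psi)\to([\theta]\varphi\to[\theta]\psi)$ |
| Rules | modus ponens; from $\varphi$ infer $U\varphi$; from $\varphi$ infer $[\theta]\varphi$ |

The system $\mathbb{SKHA}$ for $\mathbf L^!$ adds the two remaining axioms of [1] and four laws of announcements.

| $\mathbb{SKHA}$ | |
|---|---|
| EMPKh | $U(\psi\to\varphi)\to Kh(\psi,\varphi)$ |
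| COMPKh | $Kh(\psi,\delta)\land Kh(\delta,\varphi)\to Kh(\psi,\varphi)$ |
| !U | $[\theta]U\varphi\leftrightarrow(\theta\to U[\theta]\varphi)$ |
| !TOP | $[\top]\varphi\leftrightarrow\varphi$ |
| !COMP | $[\theta][\eta]\varphi\leftrightarrow[\theta\land[\theta]\eta]\varphi$ |
| !EXT | $U(\theta\leftrightarrow\eta)\to([\theta]\varphi\leftrightarrow[\eta]\varphi)$ |

The system $\mathbb{SKHR}$ for $\mathbf L(N)$ adds the following to the base. Its first four axioms relativize those of [3]. STEP and KEEP describe what passes from one submodel to another.

| $\mathbb{SKHR}$ | |
|---|---|
| EMP | $U(\theta\land\psi\to\varphi)\to Kh^\theta(\psi,\bot,\varphi)$ |
| MON | $U(\theta\leftrightarrow\theta')\land U(\theta\to(\psi'\to\psi)\land(\chi\to\chi')\land(\varphi\to\varphi'))\land Kh^\theta(\psi,\chi,\varphi)\to Kh^{\theta'}(\psi',\chi',\varphi')$ |
| COMP | $Kh^\theta(\psi,\chi,\delta)\land Kh^\theta(\delta,\chi,\varphi)\land U(\theta\land\delta\to\chi)\to Kh^\theta(\psi,\chi,\varphi)$ |
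| ONE | $Kh^\theta(\psi,\chi,\varphi)\to Kh^\theta(\psi,\bot,\varphi)\lor Kh^\theta(\psi,\bot,\chi)$ |
| NULL | $Kh^\theta(\psi,\chi,\bot)\to U\neg(\theta\land\psi)$ |
| STEP | $Kh^\theta(\psi,\bot,\varphi)\land U(\theta\land\varphi\to\eta)\to Kh^\eta(\theta\land\psi,\bot,\theta\to\varphi)$ |
| KEEP | $Kh^\theta(\psi,\chi,\varphi)\land U(\theta\land(\chi\lor\varphi)\to\eta)\to Kh^{\theta\land\eta}(\psi,\chi,\varphi)$ |
| ACT | $Kh^\theta(\Diamond_a\theta\land\Box_a(\theta\to\varphi),\bot,\varphi)$ |
| DISTBOX | $\Box_a(\varphi\to\psi)\to(\Box_a\varphi\to\Box_a\psi)$ |
| UBOX | $U\varphi\to\Box_a\varphi$ |
| !BOX | $[\eta]\Box_a\varphi\leftrightarrow(\eta\to\Box_a[\eta]\varphi)$ |
| !KH | $[\eta]Kh^\theta(\psi,\chi,\varphi)\leftrightarrow(\eta\to Kh^{\eta\land[\eta]\theta}([\eta]\psi,[\eta]\chi,[\eta]\varphi))$ |

**Proposition 2.** *Both systems are sound.*

*Proof.* The axioms EMP through ACT, as well as EMPKh and COMPKh, follow from Proposition 1. For !KH, restricting $\mathcal M|\eta$ to its $\theta$-states gives the submodel on $\|\eta\land[\eta]\theta\|$. On this set, a formula $\delta$ holds in $\mathcal M|\eta$ iff $[\eta]\delta$ holds in $\mathcal M$. For !EXT, formulas with the same truth set define the same submodel. 4KU and 5KU hold because $Kh$-formulas do not depend on the state. The rest is standard. ∎

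**Proposition 3.** *In $\mathbb{SKHR}$, every formula is provably equivalent to a static one.*

*Proof.* We reduce from the inside out (cf. [10]). The modalities $\Box_a$ and $[\eta]$ are normal, so provable equivalents can be replaced in their scope. By MON they can also be replaced in all four places of $Kh$.

For static $\varphi$, induction using normality, !ATOM, !NEG, !BOX and !KH turns $[\eta]\varphi$ into a formula built from $\eta$, $\top$ and letters by static operators. For arbitrary $[\eta]\varphi$, we argue by induction on formulas. First replace $\varphi$ by a static equivalent, then apply this rewriting, and then replace $\eta$. ∎

## 3 Completeness

### 3.1 Realizing abilities

We show that Proposition 1 lists all the constraints on abilities.

Fix a non-empty set $W$ with a valuation and relations $R_a$ for $a\in N$. A *task* $g$ is a quadruple $(X_g,A_g,C_g,B_g)$ of subsets of $W$ with $A_g,C_g,B_g\subseteq X_g$, labelled *short* or *long*. Its *first target* $T_g$ is $B_g$ if $g$ is short and $C_g$ if $g$ is long. We require $B_g$ and $T_g$ to be non-empty.

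**Definition 4.** Let $G$ be a countable family of tasks. Choose distinct actions in $\Sigma\setminus N$: an action $c_g$ for each $g\in G$, and an action $d_g$ for each long $g$. Put
$$O(X,T,t)=\begin{cases}\{t\}&\text{if }t\in T,\\ T\cup X^c&\text{if }t\notin T.\end{cases}$$
The model $\mathcal M_G$ has states $(w,t,m)\in W\times W\times(G\cup\{0\})$, each with the valuation of $w$. We call $t$ the *pointer* and $m$ the *marker*. The only transitions are the following, where $t'$ is arbitrary:
$$\begin{array}{lll}
(w,t,m)\xrightarrow{a}(v,t',0)&\text{if}&a\in N\text{ and }wR_av,\\
(w,t,m)\xrightarrow{c_g}(v,t',g)&\text{if}&w\in A_g\text{ and }v\in O(X_g,T_g,t),\\
(w,t,g)\xrightarrow{d_g}(v,t',0)&\text{if}&w\in C_g\text{ and }v\in O(X_g,B_g,t).
\end{array}$$
For $D\subseteq W$, let $\widehat D$ be the set of states whose first coordinate is in $D$.

The plans of $\mathcal M_G$ can be described in terms of $W$ alone.

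**Definition 5.** A *route* for $(Y,A,C,B)$ is a sequence $D_0,\dots,D_n$ of subsets of $W$, with $n\geq0$, such that $D_0=A\cap Y$, $D_i\subseteq C$ for $0<i<n$, and $D_n\subseteq B$. Each consecutive pair $D,D'$ must be a *move* of one of three kinds:

1. $D\subseteq\mathrm{pre}^Y_a(D')$, for some $a\in N$;
2. $D\subseteq A_g$, $T_g\subseteq Y$ and $T_g\cup(Y\setminus X_g)\subseteq D'$, for some $g\in G$;
3. $D\subseteq A_g$, $B_g\cup C_g\subseteq Y\subseteq X_g$, $C_g\subseteq C$ and $B_g\subseteq D'$, for some long $g\in G$.

The route is *tight* if in each move $D'$ equals $R_a[D]\cap Y$, $T_g\cup(Y\setminus X_g)$ or $B_g$, respectively.

A move remains a move when $D$ shrinks. Hence every route can be made tight, working from left to right.

**Lemma 1.** *$K^{\mathcal M_G}_{\widehat Y}(\widehat A,\widehat C,\widehat B)$ holds iff $(Y,A,C,B)$ has a route.*

*Proof.* Both sides hold if $A\cap Y=\emptyset$, so assume otherwise. Call $Z$ *full over $D$* if $Z=D\times W\times L$, where $\emptyset\neq D\subseteq Y$ and $L$ is a non-empty set of markers. Say that an action is *executable* on $Z$ if each state of $Z$ has a successor in $\widehat Y$. Its *result* is the set of all these successors. For full $Z$ we claim:

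| Action | Executable iff | Result |
|---|---|---|
| $a\in N$ | each $w\in D$ has an $R_a$-successor in $Y$ | $(R_a[D]\cap Y)\times W\times\{0\}$ |
| $c_g$ | $D\subseteq A_g$ and $T_g\subseteq Y$ | $(T_g\cup(Y\setminus X_g))\times W\times\{g\}$ |
| $d_g$ | $L=\{g\}$, $D\subseteq C_g$ and $B_g\subseteq Y$ | $(B_g\cup(Y\setminus X_g))\times W\times\{0\}$ |

No other action is executable, and the first row is immediate. For the other rows let $T$ be $T_g$ or $B_g$, respectively. The conditions on $D$ and $L$ say that every state of $Z$ has some successor.

If there is $t\in T\setminus Y$, then $Z$ contains a state with pointer $t$, and this state has no successor in $\widehat Y$. If $T\subseteq Y$, then every $O(X_g,T,t)$ meets $T$ and hence $Y$. Finally,
$$\bigcup_{t\in W}O(X_g,T,t)=T\cup X_g^c .$$
This is clear if some $t$ lies outside $T$, and otherwise $T=X_g=W$. The claim follows.

Now let $\sigma$ be a witness. Its initial set is full over $A\cap Y$ and has all markers. By the table, all later sets are full, and $L=\{g\}$ holds only immediately after $c_g$. So each $d_g$ occurs in a block $c_gd_g$.

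The set in the middle of such a block is full over $C_g\cup(Y\setminus X_g)$. Executability of $d_g$ puts this union inside $C_g\subseteq X_g$, so $Y\subseteq X_g$. The set is intermediate, so $C_g\subseteq C$. Thus the block is a move of kind 3 ending in $B_g$. Every letter outside these blocks is a move of kind 1 or 2, and we obtain a route.

Conversely, take a tight route and write $a$, $c_g$ or $c_gd_g$ for each move, according to its kind. By the table, the resulting plan is a witness. ∎

**Definition 6.** An *ability structure* on $(W,(R_a)_{a\in N})$ consists of

- a field $\mathcal F$ of subsets of $W$, closed under $R_a$-preimages for $a\in N$;
- a relation $K_X(A,C,B)$ on $\mathcal F$ satisfying the eight conditions of Proposition 1 for sets in $\mathcal F$.

It *supports* a task $g$ if the four sets of $g$ are in $\mathcal F$ and both $K_{X_g}(A_g,C_g,B_g)$ and $K_{X_g}(A_g,\emptyset,T_g)$ hold.

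**Lemma 2.** *Suppose an ability structure supports every task in $G$. If $(Y,A,C,B)\in\mathcal F^4$ has a route, then $K_Y(A,C,B)$.*

*Proof.* The sets of a route need not belong to $\mathcal F$, so we work backwards. For each move from $D$ to $D'$ and each $E\in\mathcal F$ containing $D'$, we find $E'\in\mathcal F$ with $D\subseteq E'$ and $K_Y(E',C,E)$.

- For kind 1, take $E'=\mathrm{pre}^Y_a(E)=R_a^{-1}[Y]\setminus R_a^{-1}[Y\setminus E]$, and use (act) and (mon).
- For kind 2, take $E'=A_g$. Support and (step) give $K_Y(A_g,\emptyset,T_g\cup X_g^c)$, and (mon) applies.
- For kind 3, take $E'=A_g$. Support and (keep) give $K_Y(A_g,C_g,B_g)$, and (mon) applies.

Let $D_0,\dots,D_n$ be a route. If $n=0$, use (emp) and (mon). Otherwise we find, for $i=n-1,\dots,0$, a set $E_i\in\mathcal F$ with $D_i\subseteq E_i$ and $K_Y(E_i,C,B)$.

For $i=n-1$, apply the observation above with $E=B$. For smaller $i$, apply it with $E=E_{i+1}\cap C$, which contains $D_{i+1}$, and let $E_i=E'$. We have $K_Y(E,C,B)$ by (mon), so (comp) gives $K_Y(E_i,C,B)$. Finally $A\cap Y\subseteq E_0$, and (mon) completes the proof. ∎

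**Theorem 1 (Representation).** *For every ability structure with countable $\mathcal F$ there is a countable family $G$ of tasks such that, for all $X,A,C,B\in\mathcal F$,*
$$K^{\mathcal M_G}_{\widehat X}(\widehat A,\widehat C,\widehat B)\iff K_X(A,C,B).$$

*Proof.* Neither side changes if $A,C,B$ are intersected with $X$, and both hold if $A\cap X=\emptyset$. So consider only quadruples with $A,C,B\subseteq X$ and $A\ne\emptyset$.

Let $G$ consist of those that satisfy $K_X(A,C,B)$. Label one short if $K_X(A,\emptyset,B)$, and long otherwise. By (one) and (null), these are tasks and the structure supports them. Lemmas 1 and 2 give the implication from left to right. For the converse, each task has a route with a single move, of kind 2 if it is short and of kind 3 if it is long. Apply Lemma 1. ∎

For the binary modality, this means that different submodels do not constrain each other at all.

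**Corollary 1 (Independence).** *Let $\mathcal F$ be a countable field of subsets of $W$. For each $X\in\mathcal F$, let $\preceq_X$ be a transitive relation on $\{A\in\mathcal F:A\subseteq X\}$ that extends inclusion, such that $A\preceq_X\emptyset$ only if $A=\emptyset$. Then some model $\mathcal M=\mathcal M_G$ satisfies, for all $X,A,B\in\mathcal F$,*
$$K^{\mathcal M}_{\widehat X}(\widehat A,\widehat W,\widehat B)\iff A\cap X\preceq_XB\cap X .$$

*Proof.* Let all $R_a$ be empty, and define
$$K_X(A,C,B)\iff A\cap X\subseteq B,\ \text{ or }\ X\subseteq C\text{ and }A\cap X\preceq_XB\cap X.\tag{$*$}$$
Conditions (emp), (mon), (null) and (act) are immediate. For (comp), use transitivity of $\preceq_X$ if $X\subseteq C$, and transitivity of inclusion otherwise. For (one), the second alternative of $(*)$ implies $A\cap X\subseteq C$. For (step), $K_X(A,\emptyset,B)$ implies $A\cap X\subseteq B$. For (keep), the first alternative passes to $Y$, and the second forces $Y=X$. Apply Theorem 1. ∎

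The next corollary confirms the suspicion of [1]. It holds even when intermediate constraints and action modalities are allowed.

**Corollary 2.** *The formula $[p\lor q]Kh(p,q)$ is not equivalent to any static formula in which every superscript is $\top$.*

*Proof.* Let $W=\{u,v,z\}$ and $\mathcal F=2^W$, with $p$ true only at $u$ and $q$ only at $v$. Apply the construction of Corollary 1 twice. For $\mathcal M_1$, let every $\preceq_X$ be inclusion. For $\mathcal M_2$, change only $\preceq_{\{u,v\}}$, letting it relate $A$ to $B$ iff $A=\emptyset$ or $B\ne\emptyset$.

The relation $K_W$ given by $(*)$ is the same in both cases, and named actions have no transitions. By induction, each static formula with only $\top$ as superscript has truth set $\widehat D$ in both models, for the same $D$. But at states with first coordinate $u$, the formula $[p\lor q]Kh(p,q)$ is false in $\mathcal M_1$ and true in $\mathcal M_2$. ∎

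### 3.2 The full language

The following preparation applies to both systems. Fix a maximal consistent set $\Gamma$. Let $W$ consist of the maximal consistent sets that contain $\{\varphi:U\varphi\in\Gamma\}$. Put $|\varphi|=\{\Delta\in W:\varphi\in\Delta\}$, and make $p$ true exactly on $|p|$. Since $U$ is normal and satisfies TU, the usual argument gives $\Gamma\in W$ and
$$U\varphi\in\Gamma\iff|\varphi|=W.\tag{1}$$
By 4KU and 5KU, all members of $W$ agree with $\Gamma$ on $Kh$-formulas, and in particular on $U$-formulas.

Now work in $\mathbb{SKHR}$. Let $\mathcal F=\{|\varphi|:\varphi\in\mathbf L(N)\}$, and define
$$\Delta R_a\Theta\iff\{\varphi:\Box_a\varphi\in\Delta\}\subseteq\Theta,\qquad K_{|\theta|}(|\psi|,|\chi|,|\varphi|)\iff Kh^\theta(\psi,\chi,\varphi)\in\Gamma .$$

**Proposition 4.** *This is an ability structure, and $|\Box_a\varphi|=\{\Delta\in W:R_a[\Delta]\subseteq|\varphi|\}$.*

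*Proof.* Suppose $\Delta\in W$ and $\Box_a\varphi\notin\Delta$. By normality, some maximal consistent $\Theta$ contains $\neg\varphi$ and every $\psi$ with $\Box_a\psi\in\Delta$. If $U\psi\in\Gamma$, then $U\psi\in\Delta$, so $\psi\in\Theta$ by UBOX. Hence $\Theta\in W$. This proves the non-trivial inclusion of the equation, and it follows that $\mathcal F$ is closed under preimages.

By (1) and MON, $K$ is well defined. By (1), each of the eight conditions follows from the axiom of the same name. ∎

Let $\mathcal M_G$ be the model that Theorem 1 gives for this structure.

**Lemma 3 (Truth lemma).** *In $\mathcal M_G$ we have $\|\varphi\|=\widehat{|\varphi|}$ for every $\varphi\in\mathbf L(N)$.*

*Proof.* By Propositions 2 and 3 we may assume that $\varphi$ is static. We use induction, and the Boolean cases are immediate. The case $\Box_a$ follows from Proposition 4 and the first clause of Definition 4. The case $Kh$ follows from Theorem 1. ∎

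Every consistent set extends to some $\Gamma$, and is then satisfied at $(\Gamma,\Gamma,0)$.

**Theorem 2.** *If $\Sigma\setminus N$ is infinite, $\mathbb{SKHR}$ is sound and strongly complete for $\mathbf L(N)$ over the class of all models.*

### 3.3 Wang's language with announcements

By Corollary 2, $\mathbf L^!$ cannot be reduced to its static part, so we treat it directly. Let $\Gamma$ and $W$ be as above, now for $\mathbb{SKHA}$. Define the theory that holds after announcing $\theta$:
$$\Gamma_\theta=\{\varphi:U[\theta]\varphi\in\Gamma\}=\{\varphi:[\theta]\varphi\in\Delta\text{ for all }\Delta\in W\}.$$

**Proposition 5.** *Let $\alpha$ be Boolean and let $\kappa$ be a $Kh$-formula.*

- (a) *$\Gamma_\theta$ contains all theorems and is closed under modus ponens. If $\varphi\in\Gamma_\theta$, then $U\varphi\in\Gamma_\theta$.*
- (b) *$\vdash[\theta]\alpha\leftrightarrow(\theta\to\alpha)$. Hence $\alpha\in\Gamma_\theta$ iff $|\theta|\subseteq|\alpha|$.*
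- (c) *If $|\theta|=|\eta|$, then $\Gamma_\theta=\Gamma_\eta$. Moreover, $[\alpha]\varphi\in\Gamma_\theta$ iff $\varphi\in\Gamma_{\theta\land\alpha}$.*
- (d) *$\kappa\in\Gamma_\theta$ or $\neg\kappa\in\Gamma_\theta$.*

*Proof.* (a) The first claim is normality of $[\theta]$. If $\varphi\in\Gamma_\theta$, then every $\Delta\in W$ contains $U[\theta]\varphi$, and hence $[\theta]U\varphi$ by !U.

(b) Use induction on $\alpha$, with normality, !ATOM and !NEG.

(c) The first claim follows from (1) and !EXT. The second then follows from !COMP, since $|\theta\land[\theta]\alpha|=|\theta\land\alpha|$ by (b).

(d) Suppose $[\theta]\kappa\notin\Delta$ for some $\Delta\in W$. By !NEG and normality, $\vdash\neg\theta\to[\theta]\kappa$. So $\theta\in\Delta$, and !NEG gives $[\theta]\neg\kappa\in\Delta$. By 5KU and normality, $[\theta]U\neg\kappa\in\Delta$. By !U, the formula $U[\theta]\neg\kappa$ is in $\Delta$, and hence in $\Gamma$. ∎

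From now on $\theta,\alpha,\beta$ are Boolean. Let $\mathcal F=\{|\alpha|:\alpha\text{ Boolean}\}$, and define
$$|\theta\land\alpha|\preceq_{|\theta|}|\theta\land\beta|\iff Kh(\alpha,\beta)\in\Gamma_\theta .$$
EMPKh and COMPKh yield
$$\vdash U(\psi\leftrightarrow\psi')\land U(\varphi\leftrightarrow\varphi')\to(Kh(\psi,\varphi)\leftrightarrow Kh(\psi',\varphi')).\tag{2}$$
Together with (a)–(c), this shows that $\preceq_{|\theta|}$ is well defined. It extends inclusion by (a), (b) and EMPKh, and it is transitive by COMPKh. If $Kh(\alpha,\bot)\in\Gamma_\theta$, then $U\neg\alpha\in\Gamma_\theta$ by (2), so $|\theta\land\alpha|=\emptyset$ by TU and (b).

Corollary 1 therefore gives a model $\mathcal M$ in which, whenever $|\theta|\neq\emptyset$,
$$Kh(\alpha,\beta)\text{ holds in }\mathcal M|\theta\iff Kh(\alpha,\beta)\in\Gamma_\theta.\tag{3}$$

**Lemma 4.** *For every $\varphi\in\mathbf L^!$ and every Boolean $\theta$ there is a Boolean $\alpha$ such that $\varphi\leftrightarrow\alpha$ belongs to $\Gamma_\theta$ and holds at every state of $\mathcal M|\theta$.*

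*Proof.* Say that such an $\alpha$ *matches* $\varphi$ at $\theta$. We use induction on $\varphi$, for all $\theta$ at once. If $|\theta|=\emptyset$, then $\bot\in\Gamma_\theta$ and there are no states, so any $\alpha$ matches. Letters and Boolean connectives are immediate.

For $Kh(\psi,\varphi)$, let $\alpha$ and $\beta$ match $\psi$ and $\varphi$ at $\theta$. Then $Kh(\psi,\varphi)\leftrightarrow Kh(\alpha,\beta)$ holds throughout $\mathcal M|\theta$, and it is in $\Gamma_\theta$ by (a) and (2). By (d) and (3), either $\top$ or $\bot$ matches.

For $[\eta]\varphi$, let $\beta$ match $\eta$ at $\theta$, and let $\alpha$ match $\varphi$ at $\theta\land\beta$. By (a) and (c), $\Gamma_\theta$ contains $U(\eta\leftrightarrow\beta)$ and $[\beta](\varphi\leftrightarrow\alpha)$. By !EXT, normality and (b), it contains $[\eta]\varphi\leftrightarrow(\beta\to\alpha)$. This equivalence also holds throughout $\mathcal M|\theta$, because $(\mathcal M|\theta)|\eta=\mathcal M|(\theta\land\beta)$. ∎

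Let $\alpha$ match $\varphi$ at $\top$. Then $\varphi\leftrightarrow\alpha$ holds throughout $\mathcal M$, and it belongs to $\Gamma$ by !TOP. The Boolean formula $\alpha$ holds at $(\Gamma,\Gamma,0)$ iff $\alpha\in\Gamma$, so the same is true of $\varphi$. Thus $\Gamma$ is satisfiable.

**Theorem 3.** *If $\Sigma$ is infinite, $\mathbb{SKHA}$ is sound and strongly complete for $\mathbf L^!$ over the class of all models.*

## 4 Complexity

### 4.1 Upper bounds

We first remove announcements while sharing subformulas, in the spirit of [11]. For static $\eta$, let the translation $\varphi^\eta$ fix $\top$ and letters, commute with the Boolean connectives, and satisfy
$$(\Box_a\varphi)^\eta=\Box_a(\eta\to\varphi^\eta),\qquad([\theta]\varphi)^\eta=\theta^\eta\to\varphi^{\eta\land\theta^\eta},$$
$$(Kh^\theta(\psi,\chi,\varphi))^\eta=Kh^{\eta\land\theta^\eta}(\psi^\eta,\chi^\eta,\varphi^\eta).$$
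By induction, $\mathcal M,s\vDash\varphi^\eta$ iff $\mathcal M|\eta,s\vDash\varphi$, for all $s\in\|\eta\|$. Each occurrence of a subformula is translated once. So an input $\varphi$ of length $n$ has a static equivalent $\xi=\varphi^\top$ with $O(n)$ distinct subformulas, computable in polynomial time as a directed acyclic graph.

We may take $N$ to be the set of actions occurring in $\xi$. Let $\Phi$ consist of the subformulas of $\xi$ and of all $\Box_a\neg\theta$, where $a\in N$ and $\theta$ is a superscript in $\xi$. A *type* is a subset of $\Phi$ that respects $\top$, $\neg$ and $\land$. For types $w,v$, put $wR_av$ iff $\Box_a\varphi\in w$ always implies $\varphi\in v$. A *labelling* marks each $Kh$-formula in $\Phi$ as *false*, *void*, *short* or *long*.

Given a set $W$ of types, write $|\varphi|=\{w\in W:\varphi\in w\}$. To $\kappa=Kh^\theta(\psi,\chi,\varphi)$ associate the quadruple
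$$(X_\kappa,A_\kappa,C_\kappa,B_\kappa)=(|\theta|,\ |\theta|\cap|\psi|,\ |\theta|\cap|\chi|,\ |\theta|\cap|\varphi|).$$
Consider the following conditions on $W$ and a labelling.

- (C1) Each $w\in W$ contains exactly those $Kh$-formulas of $\Phi$ that are not labelled false, and $A_\kappa=\emptyset$ for void $\kappa$.
- (C2) If $w\in W$ and $\Box_a\varphi\in\Phi\setminus w$, then $wR_av$ for some $v\in W$ with $\varphi\notin v$.
- (C3) $|\xi|\neq\emptyset$, $B_\kappa\neq\emptyset$ for short and long $\kappa$, and $C_\kappa\ne\emptyset$ for long $\kappa$.
- (C4) No quadruple of a formula labelled false has a route, where the tasks $G$ are the quadruples of the short and long formulas.

For a fixed labelling, the sets satisfying (C1) and (C2) are closed under unions. So there is a greatest one, $W_{\max}$. It can be computed in exponential time by repeatedly eliminating types [12].

**Lemma 5.** *If some labelling and some $W$ satisfy* (C1)–(C4), *then $\xi$ has a model with $O(n|W|^2)$ states. Conversely, if $\xi$ is satisfiable, then some labelling satisfies* (C1)–(C4) *with $W=W_{\max}$. If moreover $N=\emptyset$, it does so with some $W$ of size $O(n^3)$.*

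*Proof.* For the first claim, take $\mathcal M_G$ with $p$ true exactly on $|p|$. Induction shows that $\|\varphi\|=\widehat{|\varphi|}$ for $\varphi\in\Phi$. The case $\Box_a$ uses (C2). The case $Kh$ uses (C1) and Lemma 1: void formulas have a route with no moves, short and long formulas have a route with one move, and false formulas have none. By (C3), $\xi$ holds somewhere.

For the second claim, let $\mathcal M$ satisfy $\xi$, and let $\pi(s)$ be the type of the state $s$. Label $\kappa=Kh^\theta(\psi,\chi,\varphi)$ by the first case that applies:

- false, if it fails in $\mathcal M$;
- void, if $\|\theta\land\psi\|=\emptyset$;
- short, if $Kh^\theta(\psi,\bot,\varphi)$ holds;
- long, otherwise.

Then $W_0=\pi[S]$ satisfies (C1)–(C3), the last by (one) and (null). Let $W\supseteq W_0$ be any set satisfying (C1) and (C2). It inherits (C3), and we show (C4).

We have $\pi^{-1}[|\varphi|]=\|\varphi\|$ for $\varphi\in\Phi$. By the choice of labels and Proposition 1, the preimages of the tasks are tasks over $S$, supported by the ability structure $(2^S,K^{\mathcal M})$.

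Suppose the quadruple of $\kappa$ has a route over $W$. Its preimage is a route over $S$. Indeed, preimages preserve inclusions and Boolean operations, so only moves of kind 1 need checking. Let $\pi(s)\in\mathrm{pre}_a^{|\theta|}(D')$. Then $\Box_a\neg\theta\notin\pi(s)$, so $s$ has an $a$-successor in $\|\theta\|$. Every such successor $s'$ satisfies $\pi(s)R_a\pi(s')$, so $\pi(s')\in D'$, as required. Lemma 2 now shows that $\kappa$ holds in $\mathcal M$. This proves (C4), in particular for $W_0$ and $W_{\max}$.

For the last claim we retain witnesses to failed inclusions, as in [5]. Call the sets $X_\kappa,A_\kappa,C_\kappa,B_\kappa$ over $W_0$ *basic*. Form $W\subseteq W_0$ by choosing a member of $|\xi|$, of each non-empty basic set, and of each non-empty $E\setminus(F\cup F')$ with $E,F,F'$ basic. Then $|W|=O(n^3)$, and (C1)–(C3) hold.

A tight route over $W$ has only moves of kinds 2 and 3. Its sets have the form $A_\kappa$, $B_g$ or $T_g\cup(X_\kappa\setminus X_g)$. So each condition on the route is a conjunction of inclusions $E\subseteq F\cup F'$ between basic sets restricted to $W$. By the choice of $W$, these inclusions hold over $W_0$ too. The same moves therefore form a route over $W_0$, and (C4) passes from $W_0$ to $W$. ∎

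**Proposition 6.** *Satisfiability for $\mathbf L(N)$ is in EXPSPACE. It is in coNEXPTIME if $|N|=1$, and in NP if $N=\emptyset$.*

*Proof.* In general, try all labellings with $W=W_{\max}$. A non-deterministic search for a tight route stores only a bounded number of subsets of $W$. By Savitch's theorem, (C4) can be decided in exponential space.

If $N=\emptyset$, guess a labelling and a set $W$ of size $O(n^3)$. The tight routes for a quadruple use at most $2|G|+1$ different sets. So (C4) is a reachability test in a graph of polynomial size.

Now let $N=\{a\}$. In a shortest tight route, the sets after $D_0$ are distinct. So the route has at most $2^{|W|}$ moves, of which at most $2|G|$ have kind 2 or 3. Guess these moves, together with the lengths, in binary, of the runs of $a$-moves around them.

Let $Q$ be the Boolean matrix of $R_a\cap(Y\times Y)$. A run of length $k$ from $D$ visits the sets $DQ^j$ for $j\le k$. To verify it we need only its last set and unions of the form $\bigcup_{i\le j<k}DQ^j$ with $i\in\{0,1\}$. When $i<k$, such a union equals $DQ^i(\mathrm{Id}\cup Q)^{k-i-1}$. Repeated squaring computes all these sets in time polynomial in $|W|$.

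By Lemma 5, $\xi$ is unsatisfiable iff, for each of the exponentially many labellings, $W_{\max}$ violates (C3) or some formula labelled false has a route. We have just seen that this can be verified in NEXPTIME. ∎

### 4.2 Lower bounds

A *succinct system* over a finite $N_0\subseteq N$ consists of maps $f_a:\{0,1\}^m\to\{0,1\}^m$ for $a\in N_0$ and sets $I,F\subseteq\{0,1\}^m$, all given by Boolean circuits. A word over $N_0$ is *successful* if it maps every element of $I$ into $F$.

**Lemma 6.** *From a succinct system one can compute in polynomial time a formula that is satisfiable iff no word is successful. It uses only Boolean connectives, $\Box_a$ for $a\in N_0$, and binary $Kh$.*

*Proof.* Take letters $x_1,\dots,x_m$ and a letter for each gate. Let $\iota$, $\gamma$ and $y_{a,i}$ be the letters for the outputs computing $I$, $F$ and bit $i$ of $f_a$. Let $\lambda$ be the conjunction of the equivalences defining the gates and of all formulas
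$$\Diamond_a\top,\qquad y_{a,i}\to\Box_ax_i,\qquad\neg y_{a,i}\to\Box_a\neg x_i .$$
The required formula is $U\lambda\land\neg Kh(\iota,\gamma)$.

A successful word witnesses $Kh(\iota,\gamma)$ in every model of $U\lambda$. If no word is successful, then $I\neq\emptyset$. The system itself, with no transitions for other actions, is then a model of the formula. ∎

**Proposition 7.** *The existence of a successful word is EXPSPACE-hard for two actions and NEXPTIME-hard for one.*

*Proof.* For two actions we let each initial state watch one column, an idea familiar from lower bounds for conformant planning [13,14]. The following problem is EXPSPACE-complete [15]. We are given tiles $\tau_0,\dots,\tau_h$ with horizontal and vertical compatibility relations, a first tile, a last tile, and $n$ in unary. We ask whether some rectangle of width $2^n$ has a compatible tiling that begins and ends with the given tiles.

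Encode a tiling row by row, writing $a^ib$ for $\tau_i$. A state of the system stores:

- a fixed column $j<2^n$ and the current column;
- the previous tile and the previous tile in column $j$, both initially blank;
- a counter for decoding $a^ib$, and an error bit.

The error bit is set permanently by an invalid code, a wrong first tile, a horizontal mismatch within a row, or a vertical mismatch in column $j$. Let $I$ contain the initial state for each $j$. Let $F$ contain the error-free states in which a row has just ended with the required last tile. These data have polynomial-size circuits, and a word is successful iff it encodes a solution.

For one action we use a succinct form of the Chinese remainder argument of [16]. It is NEXPTIME-complete to decide whether a graph on $\{0,\dots,2^n-1\}$, with adjacency given by a circuit, is 3-colourable [17]. To each odd prime $r$ assign the vertex $v(r)$ such that
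$$r\equiv2v(r)+1\pmod{2^{n+1}}.$$
By Linnik's theorem [18], there is an absolute integer $c$ such that every reduced residue class modulo any $d\ge2$ contains a prime below $d^c$. So every vertex is $v(r)$ for some odd prime $r$ with at most $\ell=c(n+1)$ bits.

The states are quadruples $(r,r',x,x')$ of $\ell$-bit numbers. The set $I$ requires that $r,r'$ be odd primes with $v(r)$ adjacent to $v(r')$, and that $x=x'=0$. This can be tested in polynomial time [19]. The action increments $x$ modulo $r$ and $x'$ modulo $r'$, and does nothing if a modulus is zero. The set $F$ requires $x\not\equiv x'\pmod3$.

If $a^k$ is successful, choose such a prime $r$ for each vertex and give the vertex the colour $(k\bmod r)\bmod3$. This colouring is proper. Conversely, take a proper colouring by $0,1,2$. By the Chinese remainder theorem there is $k$ such that $k\bmod r$ is the colour of $v(r)$ for every odd prime $r<2^\ell$. Then $a^k$ is successful. ∎

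NP-hardness is inherited from propositional logic. Lemmas 5 and 6 and Propositions 6 and 7 now give the classification.

**Theorem 4.** *Let $\Sigma\setminus N$ be infinite. Satisfiability for $\mathbf L(N)$ is NP-complete if $N=\emptyset$, coNEXPTIME-complete if $|N|=1$, and EXPSPACE-complete if $|N|\ge2$. Every satisfiable formula has a finite model, of polynomial size if it names no action. In particular, satisfiability for $\mathbf L^!$ is NP-complete.*

## 5 Conclusions and future work

We have extended the completeness theorem of [1] to public announcements, both in the original language and in a relativized language with intermediate constraints and named actions. The main points are these.

- For binary knowing how, the abilities in different submodels are independent. This explains why announcements add expressive power, yet need no axiom relating them to plans beyond the general laws.
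- With intermediate constraints, STEP and KEEP account for everything that passes between submodels.
- Announcements do not change the complexity class of satisfiability. Named actions do, and the lower bounds already hold with the binary modality and no announcements.

Our construction draws on an infinite supply of unnamed actions, and we have not treated a finite supply. It would also be natural to allow updates that delete transitions instead of states, or plans with branching and loops. In each case the first question is what replaces STEP and KEEP.
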